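# A Lower Bound for Phase-Only Angle Embeddings, from Dense Signals to Quasi-Polylogarithmic Sparsity

Claude

*Autonomous unpublished manuscript*

Abstract—**The phases of $O(\epsilon^{-2}K\log(eN/K))$ complex Gaussian measurements preserve the angles between all $K$-sparse signals in $\mathbb R^N$ within an additive error $\epsilon$. We prove that no matrix improves this count by more than a constant factor, provided that $K\ge\exp((\log\log N)^2)$ and $K^{-1/40}\le\epsilon\le\epsilon_0$, where $\epsilon_0$ is an absolute constant. The sparsity may thus be far below every power of $N$, or as large as $N$, and the required number of measurements may exceed $N$. For smaller $K$, in the same range of $\epsilon$, we prove the bound with an explicit loss. The results include 1-bit embeddings. The proof constructs two sparse signals whose angle is misreported, using a new pinning lemma that controls exponential moments of inner products.**

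## I. Introduction

Phase-only compressive sensing keeps the phases of complex linear measurements and discards their magnitudes. Boufounos [1] showed that, for a Gaussian matrix, the mean phase difference between two sparse signals approximates the angle between them. He called this property a stable angle embedding, and suggested that the guarantee could be tightened to give exact reconstruction. Exact reconstruction has since been established by other methods [2], [3]. Those results do not determine how accurate the embedding itself can be.

In this paper we ask whether a designed matrix can embed angles with fewer measurements than a Gaussian one. There are two reasons to think so. A phase is a real number, so arguments that count bits do not limit it. Moreover, in fixed dimension, designed hyperplanes are known to beat the $\epsilon^{-2}$ rate of random ones [9].

We show that design gains at most a constant factor when $K\ge\exp((\log\log N)^2)$ and $K^{-1/40}\le\epsilon\le\epsilon_0$. We assume nothing about the matrix beyond the embedding property. In this range, an unquantized phase is worth only a constant number of sign bits for the purpose of this embedding.

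Section II reviews earlier bounds and the tools we borrow. Section III states the results and reduces them to a statement about hyperplanes. Section IV proves that statement, and Section V discusses what remains open.

## II. Background

### A. Stable Angle Embeddings

Let $A\in\mathbb C^{M\times N}$ have rows $a_m$. For $x\in\mathbb R^N$ let $y=\angle(Ax)$, with $\angle 0=0$. Write $|\cdot|$ for the Euclidean norm, and
$$d_\angle(x,x')=\frac1\pi\arccos\frac{\langle x,x'\rangle}{|x||x'|},\qquad L=\log\frac{eN}{K}.$$
The matrix is an *$\epsilon$-stable angle embedding of order $K$* if all nonzero $K$-sparse $x,x'$ satisfy
$$\left|\frac1M\sum_m\frac1\pi\left|\angle e^{i(y_m-y'_m)}\right|-d_\angle(x,x')\right|\le\epsilon. \tag{1}$$
Theorem 3.2 of [1] gives (1) with $M=O(\epsilon^{-2}K(L+\log(1/\epsilon)))$. For real $A$, (1) is the binary $\epsilon$-stable embedding of [4]. In that case Bilyk and Lacey [5] showed that $O(\epsilon^{-2}KL)$ Gaussian rows suffice.

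### B. Earlier Lower Bounds

For sign measurements, counting cells gives $M=\Omega(K\log(N/K)+K/\epsilon)$ [4], [6]. Alon's rank argument [7], adapted to binary embeddings in [8], gives $\Omega(\epsilon^{-2}\log N/\log(1/\epsilon))$ for the canonical basis when $\epsilon\ge N^{-1/2}$. For fixed $K=N$ and $\epsilon\to0$, the optimal number of hyperplanes is $\epsilon^{-2+2/N}$, up to logarithms and constants depending on $N$ [9]. The lower bounds of [10], [11] concern random matrices and larger signal sets. None of these gives the product $\epsilon^{-2}KL$ for arbitrary matrices.

### C. Tools

The dimension count in Section IV-C is a tensor version of a projection argument used for sparse recovery in [12]. Rounding vectors with a shared Gaussian is familiar from Grothendieck's inequality [13]. We analyze the rounding with the Gaussian integration by parts of Stein's method [14].

Lemma 4.1 is inspired by the pinning lemmas of [15], [16], by Eldan's measure decompositions [17], and by their interpretation through Gaussian channels [18]. Those results control correlations on average, whereas we need exponential moments. We use the Donsker–Varadhan inequality $E_\nu F\le D_{KL}(\nu\|\mu)+\log E_\mu e^F$. We also use Talagrand's inequality [19]: a random vector $Y$ can be coupled to a standard Gaussian vector $g$ so that $E|Y-g|^2\le2D_{KL}(Y\|g)$.

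Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. The projectors onto a subspace $H$ and its orthogonal complement are $P_H$ and $P_H^\perp$. The variable $Z$ is standard normal, with density $\phi$ and distribution function $\Phi$.

## III. The Number of Phase Measurements

### A. The Gaussian Rate

A phase measurement is an average of sign measurements. If $z,z'\in\mathbb C$ are nonzero and $\theta$ is uniform on the circle, then
$$E_\theta\left[\operatorname{sgn}\Re(e^{-i\theta}z)\,\operatorname{sgn}\Re(e^{-i\theta}z')\right]=1-\tfrac2\pi|\angle(z/z')|. \tag{2}$$

This transfers the upper bound of [5] to phases. If $A$ is complex Gaussian, each $\Re(e^{-i\theta}A)$ is real Gaussian. Symmetric differences of halfspaces with $K$-sparse normals have VC dimension $O(KL)$. Hence, as in [5], the expected worst-case error of each real matrix is at most $C\sqrt{KL/M}$.

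Average this bound over $\theta$. Almost surely, every nonzero $K$-sparse signal has fewer than $K$ vanishing measurements, so these add at most $2K/M$. Changing one row changes the worst-case error by at most $1/M$. McDiarmid's inequality therefore gives the following.

**Theorem 3.1:** *Let $0<\epsilon<1$ and $M\ge C\epsilon^{-2}KL$. A matrix with i.i.d. standard complex normal entries is an $\epsilon$-stable angle embedding of order $K$ with probability at least $1-e^{-\epsilon^2M/2}$.*

### B. Arbitrary Matrices

Our main result is a converse.

**Theorem 3.2:** *There are absolute constants $c,C,\epsilon_0>0$ with the following property. Let $K\le N$ and $K^{-1/40}\le\epsilon\le\epsilon_0$. Every $\epsilon$-stable angle embedding $A\in\mathbb C^{M\times N}$ of order $K$ satisfies*
$$M\ge c\,\epsilon^{-2}KL\,\exp\left(-C\frac{(\log L)^2}{\log K}\right). \tag{3}$$
*In particular, if also $\log K\ge(\log L)^2$, the least possible $M$ is $\Theta(\epsilon^{-2}K\log(eN/K))$.*

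The last condition holds whenever $K\ge\exp((\log\log N)^2)$. For $K\ge(\log N)^a$, the two theorems differ by a factor $O(L^{C/a})$. Unlike a lower bound for restricted isometries, (3) is not capped at $M=N$.

### C. From Phases to Hyperplanes

Call a random vector $r\in\mathbb R^N$ *$M$-planar* if it lies in a union of $M$ fixed subspaces of dimension at most two. We call these subspaces planes. The *distortion* of $r$ is the least $\Delta$ such that
$$\left|E\left[\operatorname{sgn}\langle r,x\rangle\operatorname{sgn}\langle r,x'\rangle\right]-\bigl(1-2d_\angle(x,x')\bigr)\right|\le\Delta \tag{4}$$
for all nonzero $K$-sparse $x,x'$. Here $\operatorname{sgn}0=0$.

Suppose $A$ satisfies (1), and take $r=\Re(e^{-i\theta}a_m)$ with $m$ and $\theta$ uniform. This vector is $M$-planar. Applying (1) to $x$ and $-x$ shows that at most $\epsilon M$ measurements of $x$ vanish. By (2), therefore, $\Delta\le4\epsilon$.

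Set
$$k=\lfloor K/4\rfloor,\qquad W=\lfloor k^{1/5}\rfloor,\qquad \lambda=\max\{2,L/2\},$$
$$t=\frac\lambda{32}\exp\left(-\frac{48(\log\lambda)^2}{\log W}\right),\qquad \tau^2=1+\frac t2\le\lambda. \tag{5}$$

**Proposition 3.3:** *There is an absolute constant $c_*\in(0,1)$ such that the following holds. If $\lambda^8\le W$, $M\ge k$ and $(M/k)^2\lambda\le c_*W$, then every $M$-planar vector with distortion $\Delta\le c_*$ satisfies $\Delta\ge c_*\tau\sqrt{k/M}$.*

*Proof of Theorem 3.2:* Since $K\ge\epsilon_0^{-40}$, we may assume that $K$ is large.

First suppose $\lambda^8\le W$. Let $M_0=\lfloor c_*^2\tau^2k/(25\epsilon^2)\rfloor$. For small $\epsilon_0$ we have $M_0\ge k$ and
$$(M_0/k)^2\lambda\le\lambda^3\epsilon^{-4}\le W^{3/8}K^{1/10}\le c_*W.$$
If $M\le M_0$, then $r$ is $M_0$-planar, and the proposition gives $4\epsilon\ge5\epsilon$. Thus $M>M_0$, which implies (3) by (5).

If $\lambda^8>W$, then $\log L\ge(\log K)/50$. For $C\ge50$, the right side of (3) is then at most $c\epsilon^{-2}K$. That bound follows by keeping only $K$ columns of $A$ and applying the first case. ∎

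## IV. Constructing a Badly Embedded Pair

We prove Proposition 3.3 by constructing a random pair of signals whose mean angle is a right angle, but whose measurements are correlated. A dimension count supplies a correlation of order $\sqrt{k/M}$. Selecting columns in the tail of a Gaussian process multiplies it by $\tau$.

The main difficulty is that only an exponentially small fraction of the columns is selected. When $N$ is superpolynomial in $K$, even very rare correlations between columns can destroy concentration. We address this first.

### A. A Pinning Lemma

**Lemma 4.1:** *Let $\lambda\ge2$ and $\ell\ge1$. Let $\mu$ be a distribution on a finite family of vectors $v_j$ in the unit ball of a Euclidean space. There are a distribution $\nu\le2e^\lambda\mu$ and a subspace $H$ of dimension at most $\lambda^{8\ell}$ such that, for independent $j,j'\sim\nu$,*
$$E\exp\left(\frac{\lambda^{1-6/\ell}}{32}\left|\langle P_H^\perp v_j,P_H^\perp v_{j'}\rangle\right|\right)\le84.$$

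*Proof:* **Step 1: removing low-dimensional structure.** Let $D=\lceil e^2\lambda^{2\ell+2}\rceil$. Start with $H=\{0\}$. Enlarge $H$ by at most $D$ dimensions whenever this multiplies $E_\mu\exp(\lambda|P_Hv_j|^2)$ by more than $e$. This expectation lies in $[1,e^\lambda]$, so the process ends with $\dim H\le\lambda D\le\lambda^{8\ell}$.

Let $\mu_1\propto\exp(\lambda|P_Hv_j|^2)\mu$, so that $\mu_1\le e^\lambda\mu$. Let $U=\pm P_H^\perp v_j$, with $j\sim\mu_1$ and an independent uniform sign. From now on we work in $H^\perp$. The stopping rule gives
$$E\exp(\lambda|P_GU|^2)\le e^{1+\eta}\quad\text{whenever }\dim G\le D, \tag{6}$$
with $\eta=0$. After conditioning $U$ on an event of probability $e^{-\eta}$, (6) holds with that $\eta$. Steps 2 and 3 apply to every such conditional law.

**Step 2: an information inequality.** For $s>0$ let $Y=\sqrt s\,U+g$, where $g$ is an independent standard Gaussian vector. Put
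$$m(Y)=E[U\mid Y],\qquad q(s)=E|m(Y)|^2,\qquad \mathcal K=D_{KL}(Y\|g).$$
The function $q$ is nondecreasing and at most 1.

Given $Y$, draw $U'$ from the posterior law of $U$, independently of $U$. Then $(U',Y)$ has the law of $(U,Y)$, and $E\langle U,U'\rangle=q(s)$. We have $I(U;Y)=\frac s2E|U|^2-\mathcal K$. By Donsker–Varadhan,
$$I(U,U';Y)+\mathcal K\ge E\left[\sqrt s\langle Y,U+U'\rangle-\tfrac s2|U+U'|^2\right]=sE|U|^2-sq(s).$$
The chain rule gives $I(U;U')=2I(U;Y)-I(U,U';Y)$. Therefore
$$I(U;U')+\mathcal K\le sq(s). \tag{7}$$

**Step 3: the posterior mean is small.** Let $s\le\lambda/2$. Let $G(U)$ be spanned by the top $D$ eigenvectors of $E[U'U'^T\mid U]$, or by all of them if there are fewer. Put $R=P_{G(U)}^\perp$. Jensen's inequality, Donsker–Varadhan, (6) and (7) give
$$\lambda E|P_{G(U)}m(Y)|^2\le\lambda E|P_{G(U)}U'|^2\le sq(s)+1+\eta.$$
It follows that
$$E|Rm(Y)|^2\ge q(s)/2-(1+\eta)/\lambda. \tag{8}$$

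Let $Y_\rho=\sqrt s\,U+g_\rho$, where $g_\rho$ is a $\rho$-correlated copy of $g$. Draw $U_1,U_2$ independently from the posteriors at $Y$ and $Y_\rho$. Define
$$\Gamma(\rho)=E\langle Rm(Y),Rm(Y_\rho)\rangle,\qquad \Xi(\rho)=E\langle RU_1,RU_2\rangle^2\ge\Gamma(\rho)^2.$$
The Hermite expansion, conditionally on $U$, gives $\Gamma(\rho)=\sum_{d\ge0}\Gamma_d\rho^d$ with all $\Gamma_d\ge0$.

The matrix $R\,E[U'U'^T\mid U]\,R$ has trace at most 1 and norm at most $1/D$. Its expected squared Frobenius norm is $\Xi(0)$, so $\Xi(0)\le1/D$. The posterior weights satisfy $\nabla_yP(u\mid y)=\sqrt s\,P(u\mid y)(u-m(y))$. Gaussian interpolation thus gives
$$\Xi'(\rho)=sE\left[\langle RU_1,RU_2\rangle^2\langle U_1-m(Y),U_2-m(Y_\rho)\rangle\right]\le2\lambda\,\Xi(\rho).$$
Hence $\Gamma(1/\lambda)\le e/\sqrt D$, and $\sum_{d\le\ell}\Gamma_d\le\lambda^\ell e/\sqrt D\le1/\lambda$. Taking $\rho=2^{-1/\ell}$ and using (8), we obtain
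$$E|m(Y)-m(Y_\rho)|^2\ge2(\Gamma(1)-\Gamma(\rho))\ge\sum_{d>\ell}\Gamma_d\ge\frac{q(s)}2-\frac{2+\eta}\lambda.$$

Observing both $Y$ and $Y_\rho$ is equivalent to one observation with parameter $s^+=2s/(1+\rho)\le2^{1/(2\ell)}s$. Each of $m(Y)$ and $m(Y_\rho)$ has mean squared distance $q(s^+)-q(s)$ from $E[U\mid Y,Y_\rho]$. The left side above is therefore at most $4(q(s^+)-q(s))$. Consequently,
$$q(s)\ge\frac{4(2+\eta)}\lambda\quad\Longrightarrow\quad q(2^{1/(2\ell)}s)\ge\frac{17}{16}q(s).$$

Now fix $s=\lambda^{1-6/\ell}/8$. If the premise held there, we could apply the implication more than $12\log_2\lambda$ times with parameters at most $\lambda/2$. Since $(17/16)^{12}>2$, this would force $q>1$. We conclude that
$$sq(s)\le1+\eta/2. \tag{9}$$

**Step 4: exponential tails.** The density of $Y$ relative to $g$ is
$$\Lambda(y)=E\exp\left(\sqrt s\langle y,U\rangle-s|U|^2/2\right).$$
Its logarithm is convex, with gradient $\sqrt s\,m(y)$. Apply the tangent inequality at $Y$ under Talagrand's coupling. With (9), this gives
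$$E\log\Lambda(g)\ge\mathcal K-\sqrt{2\mathcal K\,sq(s)}\ge-sq(s)/2\ge-1-\eta. \tag{10}$$

Return to the unconditioned $U$, and let $\psi(u)=E\log\Lambda(\sqrt s\,u+g)$. This function is even, and $E\psi(U)=\mathcal K\le1$ by (7) and (9).

Suppose the event $\{\langle u,U\rangle\ge z\}$ has probability $e^{-\eta}$. Let $\Lambda_1$ be the density associated with $U$ conditioned on this event. Then $\Lambda(\sqrt s\,u+g)\ge e^{sz-\eta}\Lambda_1(g)$. By (10), $\psi(u)\ge sz-2\eta-1$. Equivalently,
$$P(\langle u,U\rangle\ge z)\le e^{(\psi(u)+1-sz)/2}.$$
At $z=0$, symmetry shows that $\psi\ge-3$. Markov's inequality then gives $P(\psi(U)\le5)\ge1/2$.

If $\psi(u)\le5$, integrating the tail gives $E\exp(\frac s4|\langle u,U\rangle|)\le1+2e^3\le42$. Let $\nu$ be $\mu_1$ conditioned on $\psi(P_H^\perp v_j)\le5$. Since $\nu\le2\mu_1$, the lemma follows. ∎

### B. Regular Columns

For the rest of this section, assume the hypotheses of Proposition 3.3 with $c_*$ sufficiently small. Let $\delta=10^{-5}$ and $\beta=32M/(\delta k^2)\le1$.

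Given a set $S$ of $k$ coordinates, call a plane *heavy* at $j\notin S$ if it contains a vector $z$ with $z_j^2>\beta|z_S|^2$.

Choose a uniform set $I$ of $k+1$ coordinates and a uniform $j\in I$, and put $S=I\setminus\{j\}$. Consider the orthogonal projector onto the restriction of a plane to $I$. If the plane is heavy at $j$, the $j$th diagonal entry exceeds $\beta/2$. The trace is at most 2, so the expected number of heavy planes is at most $4M/(\beta k)=\delta k/8$.

Also, when $r_S\ne0$ and $r_j^2\le|r_S|^2$, we have $r_j^2/|r_S|^2\le2r_j^2/|r_I|^2$. The latter has mean at most $2/k$ over $j$.

By Markov's inequality, we can fix $S$ and a disjoint set $J$ of size $n\ge(N-k)/2\ge3N/8$ such that, for every $j\in J$:

- at most $\delta k/2$ planes are heavy at $j$;
- $E[r_j^2/|r_S|^2;\ r_S\ne0,\ r_j^2\le|r_S|^2]\le8/k$.

Taking $x=x'$ supported on $S$ in (4) shows that $P(r_S=0)\le\Delta$. Condition on $r_S\ne0$ and rescale $r$ so that $b=r_S$ is a unit vector. The new distortion is at most three times the old one, so it suffices to bound it from below. We denote it by $\Delta$ again and may assume $\Delta\le1/100$. With $\tilde r_j=\sqrt k\,r_j$,
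$$E[\tilde r_j^2;\ r_j^2\le1]\le9\qquad(j\in J). \tag{11}$$

Let $F_0\subset\mathbb R^S$ be spanned by the eigenvectors of $Ebb^T$ with eigenvalue above $1/(\delta k)$. Let $F_j$ be the sum of $F_0$ and the restrictions to $S$ of the planes heavy at $j$. Then $\dim F_j\le2\delta k$, and $r_j^2>\beta$ implies $b\in F_j$. Hence
$$E\,r_j^2\langle v,b\rangle^2\le\frac\beta{\delta k}=:\alpha_*^2\le\frac{CM}{k^3}\qquad(v\perp F_j,\ |v|\le1). \tag{12}$$

**Lemma 4.2:** *If $|S\cup\operatorname{supp}x|\le K$, then*
$$E\min\{1,|\langle r,x\rangle|\}\le\Delta+6|x|/\sqrt k. \tag{13}$$
*For each $j\in J$, with probability at least $1/2$, both $1/100\le|\tilde r_j|\le100$ and $|P_{F_j}b|\le1/2$.*

*Proof:* Let $h$ be standard Gaussian on $S$, so that $\langle r,h\rangle$ is standard normal given $r$. Apply (4) to $h+x$ and $h-x$. Since $d_\angle(h+x,h-x)\le2|x|/|h|$ and $E|h|^{-1}\le2/\sqrt k$,
$$P(|Z|<|\langle r,x\rangle|)\le\Delta/2+4|x|/\sqrt k.$$
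The bound $P(|Z|<z)\ge\frac23\min\{1,z\}$ gives (13).

Taking $x=\sqrt k\,e_j/100$ in (13) gives $P(|\tilde r_j|>100)\le0.07$.

Next apply (4) to $x+h$ and $x-h$, with $x=100\sqrt k\,e_j$. This gives $P(|Z|>100|\tilde r_j|)\le\Delta/2+1/50$, so $P(|\tilde r_j|<1/100)\le0.08$.

Finally, average (13) over a standard Gaussian $x\in F_j$. This gives $\frac12E|P_{F_j}b|\le\Delta+6\sqrt{2\delta}$, so $P(|P_{F_j}b|>1/2)\le0.15$. ∎

### C. A Dimension Count

**Lemma 4.3:** *There are $j_0\in J$, a nonzero $x_0$ supported on $S\cup\{j_0\}$ with $(x_0)_{j_0}\neq0$, and vectors $V_j\in\mathbb R^S$ with $V_j\perp F_j$ and $\sum_{j\in J}|V_j|^2\le Cn$, such that*
$$\sum_{j\in J}r_j\langle V_j,b\rangle=\frac{n}{\sqrt{kM}}f(r),\qquad Ef^2\le C,\qquad E[\kappa f]\ge c_1.$$
*Here $\kappa(r)=e^{-\langle r,x_0\rangle^2/2}$, and $c_1>0$ is absolute.*

*Proof:* The array $\Theta(r)=(r_jP_{F_j}^\perp b)_{j\in J}$ is homogeneous quadratic in $r$. Its values on one plane span at most three dimensions. Let $\Pi$ be the orthogonal projector onto the span of all its values, so that $\operatorname{rank}\Pi\le3M$.

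Choose $j_0$ uniformly in $J$ and $u$ standard Gaussian on $S$. Set
$$V=\frac n{\sqrt M}\Pi(e_{j_0}\otimes u),\qquad x_0=u-\sqrt k\,e_{j_0}.$$
Then $V_j\perp F_j$ and $E\|V\|_F^2\le3n$. Pairing $V$ with $\Theta(r)$ gives the stated identity, with $f=\tilde r_{j_0}\langle P_{F_{j_0}}^\perp b,u\rangle$. This vanishes when $r_{j_0}^2>\beta$, so $Ef^2\le9$ by (11).

Since $\langle r,x_0\rangle=\langle b,u\rangle-\tilde r_{j_0}$, a Gaussian integral gives
$$E_u[\kappa f]=2^{-3/2}\,|P_{F_{j_0}}^\perp b|^2\,\tilde r_{j_0}^2\,e^{-\tilde r_{j_0}^2/4}\ge0.$$
By Lemma 4.2, its mean is at least an absolute constant $2c_1$.

Put $X_1=E_r[\kappa f]$ and $X_2=E_rf^2+\|V\|_F^2/n$. Then $EX_1\ge2c_1$ and $EX_2\le12$. Some choice of $(j_0,u)$ therefore has $X_1\ge c_1+c_1X_2/12$. Since $X_1\le\sqrt{X_2}$, this choice also has $X_2\le144/c_1^2$. ∎

Fix this choice. Let $\omega_j=(1+|V_j|^2)^{1/2}$, $v_j=V_j/\omega_j$ and $\alpha_j=r_j\langle v_j,b\rangle$. By (12), $E\alpha_j^2\le\alpha_*^2$ for every $j$.

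Let $\mu$ be the distribution on $J\setminus\{j_0\}$ proportional to $\omega_j$. Its normalizing sum lies between $n-1$ and $Cn$, and $\omega_{j_0}\le C\sqrt n$. Hence, for some number $\vartheta\in[c,2]$,
$$\sum_j\mu_j^2\le\frac Cn,\qquad \left\|E_\mu\alpha_j-\frac{\vartheta f}{\sqrt{kM}}\right\|_{L^2(r)}\le\frac{C\alpha_*}{\sqrt n}. \tag{14}$$

### D. The Two Signals

All randomness introduced below is independent of $r$.

**Decomposing the columns.** Apply Lemma 4.1 to $\mu$ in the space $F_0^\perp$, with $\ell=\log W/(8\log\lambda)\ge1$. Its dimension bound is then $W$, and its exponent is the $t$ of (5).

Subtract the largest multiple of the resulting $\nu$ that leaves a nonnegative measure. Repeat with the normalized remainder until the remaining mass is at most $1/W$. Each round removes an atom, so the process terminates. Normalizing the removed part gives a mixture $\mu'$ with
$$\mu'\le2\mu,\qquad \|\mu'-\mu\|_1\le2/W.$$
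Each component satisfies $\nu\le2We^\lambda\mu$.

Draw $W$ components independently from the mixture, and let $\bar\nu$ be their average. Then
$$E\sum_j\bar\nu_j^2\le\sum_j(\mu'_j)^2+\frac1WE\sum_j\nu_j^2\le8e^\lambda\sum_j\mu_j^2\le\frac{Ce^\lambda}n. \tag{15}$$

Let $H\subset F_0^\perp$ be spanned by the subspaces of these components and the top $W^2$ eigenvectors of $E_{\bar\nu}v_jv_j^T$. Thus $\dim H\le2W^2$. For independent $j,j'\sim\bar\nu$,
$$E\langle P_H^\perp v_j,P_H^\perp v_{j'}\rangle^2\le W^{-2},\qquad E\cosh\left(t\langle P_H^\perp v_j,P_H^\perp v_{j'}\rangle\right)\le84.$$
The first bound follows from the removal of the top eigenvectors. For the second, the moment of order $2d$ is $\|E(P_H^\perp v_j)^{\otimes2d}\|^2$. This is convex in the distribution and does not increase when $H$ is enlarged.

Put $B=P_H^\perp+WP_H$ on $\mathbb R^S$, and $\varrho_{jj'}=\langle B^{-1}v_j,B^{-1}v_{j'}\rangle$. This differs from the preceding inner product by at most $W^{-2}$. Since $2\tau^2=2+t$ and $t\le W$, Cauchy–Schwarz gives
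$$E\,|\varrho_{jj'}|e^{\tau^2|\varrho_{jj'}|}\le C/W. \tag{16}$$

**Selecting columns.** Let $p=P(|Z|>\tau)\ge\phi(\tau)/\tau$ and $Q=\lceil k/p\rceil$. Then $k\le Qp\le2k$ and $Q\le Cke^\lambda$.

Draw $j_1,\dots,j_Q$ independently from $\bar\nu$. Let $g,h\in\mathbb R^S$ and $\zeta\in\mathbb R^Q$ be independent standard Gaussian vectors. Define
$$Y_l=\langle B^{-1}v_{j_l},g\rangle+\sqrt{1-|B^{-1}v_{j_l}|^2}\,\zeta_l,\qquad \chi_l=\mathbf 1\{|Y_l|>\tau\},$$
$$\xi=\tau\sum_{l=1}^Q\operatorname{sgn}(Y_l)(|Y_l|-\tau)_+\,e_{j_l}.$$
For a small absolute constant $\gamma>0$, chosen below, the two signals are
$$x=h+\gamma\xi,\qquad x'=x_0+Bg. \tag{17}$$

**Norm and sparsity.** Given the components and indices, each $Y_l$ is standard normal. Since $P(|Z|>\tau+z)\le pe^{-\tau z}$, each summand of $\xi$, including the factor $\tau$, has second moment at most $2p$. By (15) and $e^{2\lambda}\le Cn/k$,
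$$E|\xi|^2\le2p\left(Q+CQ^2e^\lambda/n\right)\le Ck. \tag{18}$$

For $l\ne l'$, the conditional correlation of $Y_l$ and $Y_{l'}$ is $\varrho=\varrho_{j_lj_{l'}}$. Gaussian interpolation gives the conditional covariance
$$\operatorname{Cov}(\chi_l,\chi_{l'})=\frac1\pi\int_0^{|\varrho|}\frac{e^{-\tau^2/(1+z)}-e^{-\tau^2/(1-z)}}{\sqrt{1-z^2}}\,dz.$$
It lies between $0$ and $\frac12|\varrho|e^{-\tau^2+\tau^2|\varrho|}\le\pi\tau^2p^2|\varrho|e^{\tau^2|\varrho|}$. By (16),
$$E\sum_{l,l'}|\operatorname{Cov}(\chi_l,\chi_{l'})|\le Qp+C(Qp)^2\tau^2/W\le Ck^2\lambda/W. \tag{19}$$
By Chebyshev's inequality, the event $\mathcal E=\{\sum_l\chi_l\le3k\}$ fails with probability at most $C\lambda/W$. On $\mathcal E$, both signals are $K$-sparse and almost surely nonzero.

### E. Their Measured Correlation

We bound $\Omega=E[\operatorname{sgn}\langle r,x\rangle\operatorname{sgn}\langle r,x'\rangle]$ from both sides.

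**Upper bound.** The supports of $\xi$ and $x'$ are disjoint. Replacing $h$ by $-h$ therefore negates $\langle x,x'\rangle$, while preserving both norms and the event $\mathcal E$. Thus $1-2d_\angle(x,x')$ has mean zero on $\mathcal E$. By (4),
$$\Omega\le\Delta+C\lambda/W. \tag{20}$$

**An exact formula.** Condition on $r$, the components and the indices. Averaging over $h$ replaces $\operatorname{sgn}\langle r,x\rangle$ by $X=2\Phi(\gamma\langle r,\xi\rangle)-1$. This is an odd Lipschitz function of $(g,\zeta)$, so it has mean zero.

Put $\sigma=|Bb|\ge1$, $Z=\langle Bb,g\rangle/\sigma$ and $z_0=-\langle r,x_0\rangle/\sigma$. Then $\operatorname{sgn}\langle r,x'\rangle=\operatorname{sgn}(Z-z_0)$. Define
$$\Psi(z)=\frac{\Phi(\min\{z,z_0\})-\Phi(z)\Phi(z_0)}{\phi(z)}.$$
The numerator is at most $1-\Phi(|z|)$, so $0\le\Psi\le\sqrt{\pi/2}$. Integration by parts in $Z$ gives
$$E\Psi(Z)=\phi(z_0),\qquad E[X\operatorname{sgn}(Z-z_0)]=2E[\Psi(Z)\,\partial X],$$
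where $\partial$ differentiates in $g$ along $Bb/\sigma$.

The matrix $B$ cancels in the derivative $\partial Y_l=\langle v_{j_l},b\rangle/\sigma$. Removing the conditioning, we obtain
$$\Omega=\frac{2\gamma\tau}\pi E[wT], \tag{21}$$
where
$$T=\sum_l\alpha_{j_l}\chi_l,\qquad w=\frac{\sqrt{2\pi}}\sigma\,\Psi(Z)\,e^{-\gamma^2\langle r,\xi\rangle^2/2}\in[0,\pi].$$

**The sum $T$ concentrates.** Replace $T$ successively by
$$p\sum_l\alpha_{j_l},\qquad Qp\,E_{\bar\nu}\alpha_j,\qquad Qp\,E_{\mu'}\alpha_j,\qquad Qp\,E_\mu\alpha_j.$$
We measure each error in $L^2$ over all randomness, including $r$.

The first error is at most $Ck\alpha_*\sqrt{\lambda/W}$, by (19) and $E_r|\alpha_j\alpha_{j'}|\le\alpha_*^2$. Independence of the indices bounds the second by $p\sqrt Q\,\alpha_*$. Independence of the components bounds the third by $Qp\,\alpha_*/\sqrt W$. The fourth is at most $2Qp\,\alpha_*/W$.

Combine these with (14), $n\ge k$ and $k\alpha_*\le C\sqrt{M/k}$. For a number $\vartheta'\in[c,4]$, we get
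$$\left\|T-\vartheta'\sqrt{k/M}\,f\right\|_2\le C\sqrt{\frac{M\lambda}{kW}}\le C\sqrt{c_*}\sqrt{k/M}. \tag{22}$$

**The mean weight is close to $\kappa$.** Without its last factor, $w$ has Gaussian mean $\sigma^{-1}\exp(-\langle r,x_0\rangle^2/(2\sigma^2))$. This equals $\kappa$ at $\sigma=1$ and is 1-Lipschitz in $\sigma\ge1$. Since $H\perp F_0$ and $H$ is independent of $r$,
$$E(\sigma-1)\le W^2E|P_Hb|^2\le\frac{2W^4}{\delta k}\le\frac CW.$$

The last factor of $w$ differs from 1 by at most $\min\{1,\gamma|\langle r,\xi\rangle|\}$. We bound its mean by applying (13) on $\mathcal E$ and using (18). Since $w$ and $\kappa$ are bounded,
$$E\bigl(E[w\mid r]-\kappa\bigr)^2\le C(\gamma+\Delta+\lambda/W).$$
Choose $\gamma$ small, and then $c_*$ small. Lemma 4.3 and Cauchy–Schwarz now give $E[wf]\ge c_1/2$.

**Conclusion.** By (21) and (22), $\Omega\ge c\tau\sqrt{k/M}$ once $c_*$ is small enough, with $c$ independent of $c_*$. The hypotheses also give $\lambda/W\le c_*(k/M)^2\le c_*\tau\sqrt{k/M}$. The last term of (20) can therefore be absorbed, leaving $\Delta\ge c\tau\sqrt{k/M}$. This proves Proposition 3.3. ∎

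## V. Discussion and Conclusion

We determined the order of the number of measurements in a stable angle embedding when $K^{-1/40}\le\epsilon\le\epsilon_0$ and $\log K\ge(\log L)^2$. In this range, the guarantee of [1] can be improved by removing its $\log(1/\epsilon)$ term, and beyond that only by a constant factor. Exact reconstruction needs only $O(KL)$ phases [2], [3]. Reading angles from mean phase differences is thus more expensive than recovering the signals, by a factor of order $\epsilon^{-2}$.

Proposition 3.3 allows any distribution of normals on the $M$ planes. The lower bound therefore also holds if (1) uses a weighted mean with fixed nonnegative weights.

Two ranges are not settled here. First, we have not optimized the exponent $1/40$. Some lower limit on $\epsilon$ is necessary, because the constructions of [9] beat $\epsilon^{-2}$ in fixed dimension. Second, for polylogarithmic and smaller $K$, (3) loses a power of $L$. For $K\ge L^C$, this loss comes entirely from the trade-off between dimension and exponent in Lemma 4.1. We do not know whether the Gaussian count is optimal there.
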